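# The Price of a Scaling Curve: Exact Limits on Data Value Under Real–Synthetic Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic data can help at one training size and hurt at another, so it is unclear what a single valuation score can say about it. We answer this question for the information carried by one synthetic example. Given a learning curve on real data, a schedule for mixing real and synthetic examples, and a target curve for the Bayes cross-entropy, we determine exactly the least information per synthetic example that is compatible with the target. The lower bound holds for every prior, and an explicit construction attains it in the limit. As a consequence, a source that is as informative per example as real data accelerates learning by a factor of at most $e$, in geometric mean over loss levels. We find the sharp factor for every mixing ratio. For Gaussian process regression with any bounded kernel, the speed-ups obey a stronger Kraft inequality: such a source cannot gain at one scale without losing at another. For problems with a power-law learning curve, we also derive three-phase scaling without independent facts, and an integral test for the rates that a fixed source can attain.

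## 1 Introduction

Large language models (LLMs) are trained on mixtures of collected and generated text, and the effect of the generated part depends on scale. Wang et al. [1], building on [2, 3], study independent facts with Zipf exponent $\beta$ and a generator that omits all facts beyond rank $k$. With a fraction $\pi$ of real data, they find rapid learning, a plateau, and renewed learning, separated by breakpoints at $k^\beta$ and $k^\beta/\pi$. They also propose to value each contributor by one score, computed without retraining.

These two contributions are in tension, because a score is a number and the effect of a source is a curve. Other models give quite different curves. Reweighting generically improves the loss at a prescribed training size [4], and an auxiliary source can improve the scaling exponent [5]. This leaves two questions. **(Q1)** Over all learning problems and generators, which scaling behaviors can a real–synthetic mixture have? **(Q2)** What can one retraining-free score determine about a source at all scales simultaneously?

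For **(Q1)**, let $a(n)$ be the Bayes excess cross-entropy after $n$ real examples. Suppose a growing training set is to reach loss $\ell_j$ when it contains $n_j$ real and $m_j$ synthetic examples. We prove that each synthetic example must carry at least
$$
\sum_{n\ge0}\ \sup_{j:\,n_j\le n}\frac{(a(n)-\ell_j)_+}{m_j}
$$
nats of information. For every real curve, schedule and target, this amount also suffices in some learning problem, up to arbitrarily small errors (Theorem 1). The formula shows that gains at different scales draw on one common budget.

For **(Q2)**, the budget is the source's reducible loss. Its ratio to the reducible loss of real data bounds the average speed-up within a sharp factor $e$ (Theorem 2). For scalar kernel regression, which includes the neural tangent kernel (NTK) setting, the factor becomes $1$ (Theorem 3).

## 2 Preliminary

**Notations.** A *learning problem* consists of a random parameter $\theta$ and two families of laws $P_\theta,P'_\theta$ on standard Borel spaces. Given $\theta$, the real examples $Z,Z_1,Z_2,\dots\sim P_\theta$ and the synthetic examples $W,W_1,W_2,\dots\sim P'_\theta$ are independent. An example may be a document or an input–label pair. The parameter includes the generator's weights, so the generator may be biased, truncated, or itself learned. We write $Z^n=(Z_1,\dots,Z_n)$, use natural logarithms, and put $\log_+x=\max(\log x,0)$.

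The *values* of real and synthetic data are the mutual informations
$$
h=I(\theta;Z),\qquad v=I(\theta;W).
$$
We assume that both are finite.

**LLM Scaling Law.** The excess cross-entropy of the Bayes predictor on a real test example is
$$
L(n,m)=I(\theta;Z\mid Z^n,W^m).
$$
No learner has smaller expected excess loss on the same data, whether or not it knows which examples are synthetic. The *real curve* $a(n)=L(n,0)$ is nonincreasing, starts at $h$, and tends to $0$ (Appendix A.1).

For a mixture with real fraction $\pi$, we draw a Poisson number of examples with mean $N$. Its scaling curve is
$$
\mathcal L_\pi(N)=\mathbb E\,L\big(\mathrm{Poi}(\pi N),\mathrm{Poi}((1-\pi)N)\big),
$$
where the two counts are independent.

**Speed-Up.** Suppose $h>0$. For a loss level $\ell\in(0,h)$, define
$$
N_\pi(\ell)=\inf\{N:\mathcal L_\pi(N)\le\ell\},\qquad \rho_\pi(\ell)=\frac{N_1(\ell)}{N_\pi(\ell)}.
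$$
The mixture thus reaches level $\ell$ with $\rho_\pi(\ell)$ times fewer examples than real data. We have $\rho_\pi\ge\pi$, since synthetic examples can be discarded. We write $\langle\cdot\rangle$ for the average over $\ell$ uniform on $(0,h)$.

**Problem Definition.** We seek the exact constraints that $v$ places on the real and mixed curves, with no assumption on the prior or the generator.

## 3 Theoretical Analysis

We first characterize the attainable curves. We then derive limits on speed-ups and specialize to power laws. All proofs are in Appendix A.

**The Price of a Scaling Curve.** A *schedule* is a finite or infinite sequence of integer pairs $(n_j,m_j)$, nondecreasing in both coordinates, with $n_j\ge0$ and $m_j\ge1$. Schedules cover purely synthetic training, a fixed real budget, and fixed or varying mixing ratios. For targets $\ell_j\ge0$, define
$$
V=\sum_{n\ge0}\ \sup_{j:\,n_j\le n}\frac{(a(n)-\ell_j)_+}{m_j},\tag{1}
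$$
where an empty supremum is zero.

> **Theorem 1 (Exact Price of a Scaling Curve).** Fix a nonincreasing sequence $a(n)\to0$, a schedule, and targets.
>
> **(a)** Every learning problem with real curve $a$ and with $L(n_j,m_j)\le\ell_j$ for all $j$ satisfies $v\ge V$.
>
> **(b)** If $V<\infty$, then for every $\varepsilon>0$ there is a learning problem on finite alphabets with
> $$\sup_n|L(n,0)-a(n)|\le\varepsilon,\qquad L(n_j,m_j)\le\ell_j+\varepsilon\ \ \text{for all }j,\qquad v\le V+\varepsilon.$$

**Remark #1:** For a single target, part (a) is a rate–distortion bound. Applying that bound to each target separately would put the supremum outside the sum in (1). Theorem 1 moves it inside and shows that nothing more can be gained. Section 5.3 gives a curve for which the first expression is finite and the second is infinite.

**Remark #2:** Part (b) chooses the problem as well as the source. It does not assert that every problem with real curve $a$ has such a source. For power laws, Corollary 2 gives an attainability statement for each individual problem.

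**A Speed Limit for Mixtures.** The same argument bounds the distribution of the speed-up across loss levels.

> **Theorem 2 (Sharp Exchange Rate).** Let $h,v>0$ and $0\le\pi<1$, and put $c=(1-\pi)v/h$.
>
> **(a)** In every learning problem, $\langle\log_+(\rho_\pi/C)\rangle\le c/C$ for all positive $C\ge\pi$. In particular,
> $$\exp\langle\log\rho_\pi\rangle\le\begin{cases}\pi e^{c/\pi},&c\le\pi,\\ e\,c,&c\ge\pi.\end{cases}\tag{2}$$
>
> **(b)** For every $\pi,h,v$, the right side of (2) is approached by a sequence of problems whose values tend to $h$ and $v$.
>
> **(c)** In every problem in which $P'_\theta$ is a measurable function of $P_\theta$,
> $$\langle\log\rho_\pi\rangle=(1-\pi)\Big(\frac vh-1\Big)+o(1-\pi)\qquad(\pi\to1).$$

**Remark #3:** When $v=h$, the geometric mean speed-up is at most $e$, and at most $e/2$ for an even mixture. Large speed-ups are confined to narrow ranges of loss. Taking $C=x/e$ shows that $\rho_\pi\ge x$ on at most a fraction $ec/x$ of the levels, for every positive $x\ge e\pi$.

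**A Conservation Law for Kernel Learners.** In a *kernel problem*, $\theta$ is a centered real-valued Gaussian process $f$ with a measurable covariance kernel $\Theta$, such as an NTK. An example is $(x,f(x)+\xi)$, where $\xi$ is independent Gaussian noise of known variance $\lambda(x)>0$. We assume that $\Theta(x,x)/\lambda(x)$ is bounded. Real and synthetic inputs have arbitrary laws $p$ and $p'$, independent of $f$. The input may contain a source tag, which allows synthetic labels their own noise level and a Gaussian bias.

> **Theorem 3 (Kraft Inequality for Scaling Curves).** Let $0\le\pi<1$.
>
> **(a)** Every kernel problem with $h>0$ satisfies
> $$\int_0^h\frac{N_1(\ell)}{N_\pi(\ell)}\,d\ell\le\pi h+(1-\pi)v.\tag{3}$$
> If $v\le h$ and $\mathcal L_\pi(N)<\mathcal L_1(N)$ for some $N$, then $\mathcal L_\pi(N')>\mathcal L_1(N')$ for some other $N'$.
>
> **(b)** Take positive numbers $h_1,\dots,h_r$, $S_1<\dots<S_r$ and $T_1<\dots<T_r$ with $\pi T_j\le S_j$. Define $h=\sum_jh_j$, and define $v$ by $\sum_jh_jS_j/T_j=\pi h+(1-\pi)v$. There are kernel problems whose values tend to $h,v$ and whose real and mixed curves, after a common rescaling of $N$, converge away from the jumps to
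> $$\sum_jh_j\mathbf 1\{N<S_j\}\quad\text{and}\quad\sum_jh_j\mathbf 1\{N<T_j\}.$$

**Remark #4:** If $\Theta(x,x)/\lambda(x)$ is constant, as for a dot-product NTK on the sphere with constant noise, then $v=h$ for every input law. No truncation, reweighting or input filter then improves on real data at all scales. The gains from distribution shift at a prescribed size [4] must be repaid at other sizes. This holds at finite sample sizes, with no spectral, commutativity or concentration assumption.

**Three Phase Transitions.** For the rest of this section, assume
$$
a(n)\asymp(n+1)^{-\alpha},\qquad 0<\alpha<1,\qquad \beta=\frac1{1-\alpha}.\tag{4}
$$

> **Corollary 1 (Three Phases Without Independent Facts).** Let $Z=(X,Y)$ with $X$ independent of $\theta$. Let $W$ be a real example conditioned on a head event $X\in E$ of probability at least $1/2$. Suppose that, for some $k\ge1$,
> $$\sup_m I(\theta;W^m)\le k,\qquad \Pr(X\notin E)\,I(\theta;Z\mid X\notin E)\lesssim k^{1-\beta}.$$
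> Then, with constants depending only on $\alpha$ and the constants in the hypotheses,
> $$L(n,m)\asymp\big(1+n+\min\{m,k^\beta\}\big)^{-\alpha}.$$

The hypotheses say that the head holds at most $k$ nats and that the tail accounts for little loss. Taking $n\approx\pi N$ and $m\approx(1-\pi)N$ with $0<\pi\le1/2$ gives the breakpoints $k^\beta$ and $k^\beta/\pi$ of [1].

> **Corollary 2 (Integral Test for Attainable Rates).** Fix any prior and real law satisfying (4). Let $f$ be positive and nonincreasing with $f(m)\to0$. If
> $$\sum_{m\ge1}\frac{f(m)^{-(1-\alpha)/\alpha}}{m^2}<\infty,\tag{5}$$
> then some source of finite value has $L(0,m)=O(f(m))$. If the sum diverges, no source of finite value has even $L(m,m)=O(f(m))$.

## 4 Method

These results lead to a valuation score with no fitted weights. Let $\bar P'=\mathbb E P'_\theta$ be the learner's prediction before training. Then
$$
v=\mathbb E\log\frac{dP'_\theta}{d\bar P'}(W).\tag{6}
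$$
This is the initial loss on the source minus the source's irreducible loss, the population form of the score used in [6]. If the generator's likelihood is available, (6) is estimated by a sample mean, with no retraining and no test set. For a mixture of contributors whose identities are recorded, the value is the weighted average of their values.

The score has three uses. A target curve whose price (1) exceeds $v$ can be rejected before training. Inequalities (2) and (3) cap the average saving at each mixing ratio. Under the condition of Theorem 2(c), the ratio $v/h$ ranks contributors exactly by their first-order effect when added in small proportion. A high score does not guarantee a gain at large proportions, since a source may repeat the same information.

## 5 Worked Examples

### 5.1 Long-Tail Knowledge

Let $\theta_1,\theta_2,\dots$ be independent fair bits, and let an example be $(i,\theta_i)$. Then $h=v=\log2$. With $q=\pi p+(1-\pi)p'$, we have $\mathcal L_\pi(N)=h\sum_ip_ie^{-Nq_i}$. For $\pi>0$, identity (11) below with $C=\pi$, together with $\int_0^\infty(e^{-xN}-e^{-yN})\,dN/N=\log(y/x)$, gives
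$$
\langle\log\rho_\pi\rangle=-\mathrm{KL}(p\,\|\,q).
$$
For a truncated generator, the later delay therefore always outweighs the early gain on the head.

### 5.2 Transposed Data Attains the Factor $e$

Let $\theta=M$ be a uniform $d\times d$ matrix over a finite field of order $Q$. A real example is $(x,Mx)$ and a synthetic example is $(u,M^\top u)$, with uniform inputs, so $v=h$. As $Q\to\infty$,
$$
L(n,m)/\log Q\to\mathbf 1\{n<d\}\,(d-m)_+.
$$
Real data gives no improvement before $d$ examples, whereas transposed data improves the loss linearly. At fixed sample sizes, the speed-ups are $d/1,d/2,\dots,d/d$ on equal bands of loss. Their geometric mean tends to $e$. Their arithmetic mean grows like $\log d$, so (3) does not extend to all learning problems.

### 5.3 One Source for All Scales

In Section 5.1, take $p_i\propto i^{-\beta}$, so that (4) holds. Choosing a new training distribution for each $m$ gives loss of order $m^{-(\beta-1)}$ [4]. By Corollary 2, no fixed source of finite value attains this rate, or even $(m/\log m)^{-(\beta-1)}$.

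The choice $p'_i\propto 1/(i\log^{1+\varepsilon}(i+1))$ attains $(m/\log^{1+\varepsilon}m)^{-(\beta-1)}$. Indeed, the last index $k$ with $mp'_k\ge1$ has order $m/\log^{1+\varepsilon}m$, and
$$
L(0,m)\lesssim\sum_{i\le k}i^{-\beta}e^{-k/i}+\sum_{i>k}i^{-\beta}\lesssim k^{1-\beta}.
$$

## 6 Related Work

**Data Valuation.** Data Shapley [7] and its population limit [8] aggregate marginal contributions across training sizes. Information gain has been used to value datasets [9], and reducible loss to select examples [6]. The score (6) is therefore not new. Our contribution is the exact relation between this score and an entire scaling curve.

**Scaling Under Data Mixtures.** The closest results are [4], which optimizes mixing proportions at each training size, and [5], which finds minimax rates for mixtures in linear regression. Tail truncation is analyzed in [1, 3], and faster rates from pruning in [10]. These works compute curves within particular models. The data processing inequality gives model-free restrictions on synthetic data [11], but does not couple different scales. The link between learning curves and mutual information is classical [12].

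**Coding Across Scales.** The telescoping argument in Lemma 1 is modeled on the converses for priority encoding transmission [13] and multilevel diversity coding [14]. Those results concern exact recovery of prescribed messages, and (3) has the form of their rate constraint. Replacing messages by auxiliary observations appears in multiple description coding [15]. Here the auxiliary observations are real examples, the optimal cost (1) is different, and attaining it uses partial information. Concavity under Poisson sampling was proved for matroid rank sums in [16], and Lemma 3 is an analogue for log-determinants. A two-parameter rank function is used in [17] to bound partial recovery for linear code ensembles.

## 7 Conclusion

We determined the least information per synthetic example needed for any scaling curve along any mixing schedule, and derived sharp limits on average speed-ups. The baseline throughout is the Bayes learner on real data. A learner that uses real data inefficiently may gain more from synthetic data relative to its own curve. It remains open to find the exact price of targets that do not lie along one growing schedule.

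## Appendix A: Proofs of Theoretical Analysis

### A.1 The Information Surface

Put $F(n,m)=I(\theta;Z^n,W^m)$ and $J(m)=F(0,m)$. The chain rule and conditional independence give
$$
\begin{aligned}
F(n+1,m)-F(n,m)&=L(n,m)=h-I(Z;Z^n,W^m),\\
F(n,m+1)-F(n,m)&=v-I(W;Z^n,W^m).
\end{aligned}\tag{7}
$$
Both increments are nonnegative and nonincreasing in each argument.

The sequence $Z^\infty$ determines $P_\theta$ almost surely, and $I(Z;P_\theta)=h$. By monotone convergence of mutual information, $I(Z;Z^n)\to h$, so $a(n)\to0$. In the same way, $I(W;Z^n)\to v$ whenever $P'_\theta$ is a measurable function of $P_\theta$.

Let $\bar F(s,t)$ and $\bar L(s,t)$ be the expectations of $F$ and $L$ at independent Poisson counts with means $s,t$. Since $F(n,m)\le nh+mv$, the series may be differentiated termwise. Derivatives are then expectations of forward differences. In particular, $\bar F_s=\bar L$ and $\bar F_t$ are nonnegative and nonincreasing in both variables, and $\nabla\bar F(0,0)=(h,v)$.

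**Lemma 1.** For positive integers $\mu_{n_0}\le\mu_{n_0+1}\le\cdots$,
$$
\sum_{n\ge n_0}\frac{a(n)-L(n,\mu_n)}{\mu_n}\le\frac{J(\mu_{n_0})}{\mu_{n_0}}\le v.
$$

*Proof.* Let $\psi(n,m)=(F(n,m)-F(n,0))/m$. This is the average of the first $m$ increments in the second line of (7). It therefore lies in $[0,v]$ and is nonincreasing in both arguments. Hence
$$
\frac{a(n)-L(n,\mu_n)}{\mu_n}=\psi(n,\mu_n)-\psi(n+1,\mu_n)\le\psi(n,\mu_n)-\psi(n+1,\mu_{n+1}).
$$
The sum telescopes, and $\psi(n_0,\mu_{n_0})\le\psi(0,\mu_{n_0})=J(\mu_{n_0})/\mu_{n_0}$. ∎

### A.2 The Construction

**Lemma 2.** Let $a(n)\to0$ be nonincreasing, let $g(n)\ge0$, and let $\varepsilon>0$. There is a problem on finite alphabets with $v\le\sum_ng(n)+\varepsilon$ such that, for all $n,m\ge0$,
$$
|L(n,0)-a(n)|\le\varepsilon,\qquad L(n,m)\le\sup_{i\ge n}\big(a(i)-mg(i)\big)_++\varepsilon.
$$

*Proof.* **Step 1: Rounding.** Choose $\sigma\ge1$ with $a(\sigma)\le\varepsilon/2$, and put $\delta=\varepsilon/(2\sigma)$. For $n<\sigma$, set $A_n=\lfloor a(n)/\delta\rfloor$ and $G_n=\lceil g(n)/\delta\rceil$. For $n\ge\sigma$, set $A_n=G_n=0$. With $D_{n,m}=\max_{i\ge n}(A_i-mG_i)_+$, we have
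$$
|\delta A_n-a(n)|\le\frac\varepsilon2,\qquad \delta\sum_nG_n\le\sum_ng(n)+\frac\varepsilon2,\qquad \delta D_{n,m}\le\sup_{i\ge n}(a(i)-mg(i))_+.\tag{8}
$$

**Step 2: The problem.** Let $\mathbb F$ be a field of order $Q$. Let $U_n\subseteq\mathbb F^{A_0}$ be the span of the first $A_n$ coordinate vectors. The parameter consists of independent uniform vectors $c_n\in U_n$, for $0\le n<\sigma$. A real example is
$$
Z=\Big(x,\ \sum_{n<\sigma}x_nc_n\Big),\qquad x\text{ uniform in }\mathbb F^\sigma.
$$

To generate a synthetic example, draw independent uniform vectors $r_k\in\mathbb F^{A_0}$ for $1\le k\le\max_nG_n$. For $k\le G_n$, let
$$
b(k,n)=\min\{j>n:G_j<k\},
$$
and obtain $r_{k,n}$ from $r_k$ by setting its first $A_{b(k,n)}$ coordinates to zero. The example lists all the $r_k$ and all the products $r_{k,n}^\top c_n$ with $n<\sigma$ and $k\le G_n$. The $r_k$ are independent of the parameter, so $v\le\sum_nG_n\log Q$.

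We use the Schwartz–Zippel lemma: a nonzero polynomial of degree $d$ vanishes at a uniform point with probability at most $d/Q$.

**Step 3: The real curve.** Row $y$ of the matrix $(c_0,\dots,c_{\sigma-1})$ has $d_y=\#\{n:A_n\ge y\}$ free entries, and the rows are independent. The $(n+1)$-st real example reveals $\log Q$ nats about this row if its input, restricted to the first $d_y$ coordinates, is outside the span of the earlier restricted inputs. Otherwise it reveals nothing about the row. The first case has probability at least $1-1/Q$ if $n<d_y$, and at most $\sigma/Q$ if $n\ge d_y$. Exactly $A_n$ rows have $d_y>n$. Therefore
$$
\big|L(n,0)/\log Q-A_n\big|\le A_0\sigma/Q.\tag{9}
$$

**Step 4: What the synthetic examples leave unknown.** Given $m$ synthetic examples, let $K_n\subseteq U_n$ be the common kernel of the $mG_n$ functionals applied to $c_n$, and let $K_\sigma=\{0\}$. The examples determine $c_n$ modulo $K_n$.

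These spaces are nested. Let $z\in K_{n+1}$ and $k\le G_n$. If $k\le G_{n+1}$, then $r_{k,n}=r_{k,n+1}$. Otherwise $b(k,n)=n+1$, and $r_{k,n}$ vanishes on $U_{n+1}$. In both cases $r_{k,n}^\top z=0$ in every example. Hence $K_{n+1}\subseteq K_n$.

We claim that $\dim K_n\le D_{n,m}$ except with probability $A_0/Q$. The functionals on $U_n$ form an $mG_n\times A_n$ matrix. A row with index $k$ has independent uniform entries in the columns $y>A_{b(k,n)}$ and zeros elsewhere. Distinct rows are independent. Join a row to a column when the corresponding entry is random.

Take a nonempty set $Y$ of columns, with largest element $y$, and let $i\ge n$ be the last index with $A_i\ge y$. A row with index $k$ is joined to $y$ exactly when $b(k,n)>i$, that is, when $k\le\min(G_n,\dots,G_i)$. Let $i'\in[n,i]$ attain this minimum. The set $\Gamma(Y)$ of neighbors of $Y$ satisfies
$$
|Y|-|\Gamma(Y)|\le y-mG_{i'}\le A_{i'}-mG_{i'}\le D_{n,m}.
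$$
By the defect form of Hall's theorem, some matching covers all but at most $D_{n,m}$ columns. The minor on its rows and columns is a nonzero polynomial of degree at most $A_0$ in the random entries. The claim follows from the Schwartz–Zippel lemma.

**Step 5: The mixed loss.** Let $n\le\sigma$. Except with probability $\sigma/Q$, the coordinates $0,\dots,n-1$ of the $n$ real inputs form an invertible matrix. We can then subtract a known combination of real labels from the test label, leaving $\sum_{i\ge n}x_i'c_i$ with known coefficients $x'_i$. Each $c_i$ in this sum is known modulo $K_i\subseteq K_n$. The test label is therefore known modulo $K_n$. Its conditional entropy never exceeds $A_0\log Q$, so
$$
L(n,m)/\log Q\le D_{n,m}+A_0(A_0+\sigma)/Q.\tag{10}
$$
For $n>\sigma$, the same bound follows from $L(n,m)\le L(\sigma,m)$.

**Step 6: Changing the unit.** Add to the parameter an independent coin that equals $1$ with probability $\eta=\delta/\log Q$. When the coin is $0$, make all examples blank. By the chain rule, this multiplies $v$ and every $L(n,m)$ by $\eta$, up to an additive error no larger than the entropy of the coin. As $Q\to\infty$, that entropy and the errors in (9) and (10) vanish uniformly in $n,m$. Now apply (8). ∎

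### A.3 Proof of Theorem 1

**(a)** By monotone convergence, it suffices to treat a finite schedule. For $n\ge n_1$, let $j(n)$ be the smallest maximizer of $(a(n)-\ell_j)/m_j$ among the indices with $n_j\le n$.

We claim that $j(n+1)\ge j(n)$. At $n$, every index $j<j(n)$ gives a strictly smaller value than $j(n)$. Passing to $n+1$ lowers the value of index $j$ by $(a(n)-a(n+1))/m_j$. Since $m_j\le m_{j(n)}$, the strict inequality persists, which proves the claim.

Thus $\mu_n=m_{j(n)}$ is nondecreasing. Monotonicity of $L$ gives $L(n,\mu_n)\le\min\{a(n),\ell_{j(n)}\}$. The $n$-th term of (1) is consequently at most $(a(n)-L(n,\mu_n))/\mu_n$, and Lemma 1 gives $V\le v$.

**(b)** Apply Lemma 2 with $g(n)$ equal to the $n$-th term of (1). By definition, $a(i)-m_jg(i)\le\ell_j$ for all $i\ge n_j$. ∎

### A.4 Proof of Theorem 2

For a fixed level $\ell$, the inequalities $\mathcal L_\pi(N)\le\ell<\mathcal L_1(CN)$ hold exactly when $N_\pi(\ell)\le N<N_1(\ell)/C$. Tonelli's theorem gives
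$$
h\,\langle\log_+(\rho_\pi/C)\rangle=\int_0^\infty\big(\mathcal L_1(CN)-\mathcal L_\pi(N)\big)_+\frac{dN}N.\tag{11}
$$

**(a)** Let $\Psi(s,t)=(\bar F(s,t)-\bar F(s,0))/t$. By Appendix A.1, $0\le\Psi\le v$ and $\Psi_t\le0$. For every $r>0$, it follows that
$$
-\frac d{ds}\Psi(s,rs)\ge-\Psi_s(s,rs)=\frac{\bar L(s,0)-\bar L(s,rs)}{rs}.
$$
Integrating gives
$$
\int_0^\infty\big(\bar L(s,0)-\bar L(s,rs)\big)\frac{ds}s\le rv.\tag{12}
$$
Take $r=(1-\pi)/C$ and $s=CN$. Since $C\ge\pi$, we have $\bar L(s,rs)\le\mathcal L_\pi(N)$. The integrand in (12) is nonnegative, so (11) is at most $(1-\pi)v/C$. This is the first assertion. It implies $\langle\log\rho_\pi\rangle\le\log C+c/C$, and the choice $C=\max(\pi,c)$ gives (2).

**(b)** First let $\pi>0$. Apply Lemma 2 with $a(n)=h\mathbf 1\{n<\sigma\}$, $g(n)=(v/\sigma)\mathbf 1\{n<\sigma\}$ and $\varepsilon=1/\sigma$. Let $\sigma\to\infty$. By the law of large numbers for Poisson counts, away from the jumps,
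$$
\mathcal L_1(\sigma N)\to h\mathbf 1\{N<1\},\qquad \limsup\mathcal L_\pi(\sigma N)\le\mathbf 1\{\pi N<1\}\big(h-(1-\pi)vN\big)_+.
$$
For $0<\ell<h$, therefore,
$$
\liminf\rho_\pi(\ell)\ge\max\Big\{\pi,\frac c{1-\ell/h}\Big\}.
$$
Apply Fatou's lemma to $\log(\rho_\pi/\pi)\ge0$. It yields
$$
\liminf\langle\log\rho_\pi\rangle\ge\int_0^1\log\max\{\pi,c/u\}\,du,
$$
which is the logarithm of the right side of (2). The real values tend to $h$, and the synthetic values are at most $v+o(1)$. The bound (2) is continuous and strictly increasing in $c$, so the synthetic values tend to $v$ and the bound is attained in the limit.

For $\pi=0$, take these problems for a small real fraction $\pi'$ and regard the tagged mixture as a new source. It has the same scaling curve, and its value tends to $\pi'h+(1-\pi')v$. Let $\pi'\to0$ along a diagonal sequence.

**(c)** Put $r=(1-\pi)/\pi$. By (11) with $C=\pi$, the left side of (12) equals $h\langle\log(\rho_\pi/\pi)\rangle$. Divide by $r$ and let $r\to0$. By Fatou's lemma, the lower limit is at least
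$$
\int_0^\infty-\bar F_{st}(s,0)\,ds=v-\lim_{s\to\infty}\bar F_t(s,0)=v,
$$
where we used (7) and $I(W;Z^n)\to v$. By (12), the upper limit is at most $v$. Hence $\langle\log\rho_\pi\rangle=\log\pi+rv/h+o(r)$. ∎

### A.5 Proof of Theorem 3

**Lemma 3.** In a kernel problem, $\bar F$ is jointly concave.

*Proof.* Rescale the labels so that the noise has variance $1$. The kernel is then bounded by some $B$. A list $S$ of inputs carries information $\phi(S)=\frac12\log\det(I+\Theta(S,S))$. Let $\Theta_S$ be the posterior covariance kernel, and put
$$
\gamma_S(x,x')=\frac{\Theta_S(x,x')}{\sqrt{(1+\Theta_S(x,x))(1+\Theta_S(x',x'))}}.
$$
This kernel is positive semidefinite, and $|\gamma_S|\le B/(1+B)<1$. By the Schur complement formula,
$$
\phi(S,x,x')-\phi(S,x)-\phi(S,x')+\phi(S)=\tfrac12\log\big(1-\gamma_S(x,x')^2\big)=-\sum_{j\ge1}\frac{\gamma_S(x,x')^{2j}}{2j}.
$$
Second derivatives of $\bar F$ are expected second differences. For real $u_1,u_2$ and the signed measure $\nu=u_1p+u_2p'$, we obtain
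$$
u_1^2\bar F_{ss}+2u_1u_2\bar F_{st}+u_2^2\bar F_{tt}=-\sum_{j\ge1}\frac1{2j}\,\mathbb E\iint\gamma_S(x,x')^{2j}\,d\nu(x)\,d\nu(x'),
$$
where $S$ is the Poisson sample of inputs. Pointwise products of positive semidefinite kernels are positive semidefinite, by the Schur product theorem. Every double integral is therefore nonnegative. ∎

**(a)** For $0\le y\le h$, monotonicity of $\mathcal L_1$ gives
$$
R(y):=\sup_{s\ge0}\big(\bar F(s,0)-sy\big)=\int_0^\infty(\mathcal L_1(s)-y)_+\,ds=\int_y^hN_1(\ell)\,d\ell.
$$
Let $\Phi(N)=\bar F(\pi N,(1-\pi)N)$. By Lemma 3, $\bar F$ lies below its tangent plane at $(\pi N,(1-\pi)N)$. Evaluating that plane at $(s,0)$ gives
$$
\bar F(s,0)\le\Phi(N)-N\Phi'(N)+s\,\mathcal L_\pi(N).
$$
Consequently,
$$
\frac{R(\mathcal L_\pi(N))}{N^2}\le\frac{\Phi(N)-N\Phi'(N)}{N^2}=-\frac d{dN}\frac{\Phi(N)}N.
$$
Integrate over $N>0$. The right side contributes at most $\Phi'(0)=\pi h+(1-\pi)v$. By Tonelli's theorem, the left side contributes
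$$
\int_0^hN_1(\ell)\int_{N_\pi(\ell)}^\infty\frac{dN}{N^2}\,d\ell=\int_0^h\frac{N_1(\ell)}{N_\pi(\ell)}\,d\ell.
$$
This proves (3).

If $v\le h$, then (3) gives $\langle\rho_\pi\rangle\le1$. Suppose that $\mathcal L_\pi\le\mathcal L_1$ everywhere, with strict inequality at $N$. Then $\rho_\pi\ge1$ at every level, and $\rho_\pi>1$ on the interval $(\mathcal L_\pi(N),\mathcal L_1(N))$. This is a contradiction.

**(b)** Put $v_j=h_j(S_j/T_j-\pi)/(1-\pi)\ge0$, so that $\sum_jv_j=v$. Take the linear kernel on $\bigoplus_j\mathbb R^{d_j}$, where $d_j=\lceil Dh_jS_j\rceil$, with noise variance $\lambda=e^{-2u}$ and $u$ large. A real input is uniform on the unit sphere of block $j$ with probability $h_j/u$, and is zero with the remaining probability. Synthetic inputs use $v_j/u$ instead. The values tend to $h$ and $v$ as $u\to\infty$.

A new input $x$ carries information $\frac12\log(1+\Theta_S(x,x)/\lambda)\le2u$. If its block contains fewer than $d_j$ earlier inputs, then $x$ is almost surely outside their span, and this information is $u(1+o(1))$. Otherwise $x$ is almost surely in their span, so $\Theta_S(x,x)=O(\lambda)$ and the information is $o(u)$.

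At training size $uDN$, the law of the nonzero inputs does not depend on $u$. Bounded convergence gives
$$
\mathcal L_\pi(uDN)\to\sum_jh_j\Pr\big(\mathrm{Poi}(DNh_jS_j/T_j)<d_j\big)\qquad(u\to\infty).
$$
The same holds for $\mathcal L_1$ with $T_j$ replaced by $S_j$. Letting $D\to\infty$ along a diagonal sequence gives the two step functions. ∎

### A.6 Proof of Corollary 1

Among $2m$ real examples, at least $m$ lie in the head with probability at least $1/2$. Their positions are independent of $\theta$. Hence $J(m)\le2F(2m,0)\lesssim m^{1-\alpha}$, and so $J(m)^\beta\lesssim\min\{m,k^\beta\}$.

For the upper bound, split the test example into head and tail. By (7), the head contributes at most $J(m+1)-J(m)\le J(m+1)/(m+1)$. The tail contributes at most its initial loss. Since $k^{1-\beta}=(k^\beta)^{-\alpha}$,
$$
L(0,m)\lesssim(m+1)^{-\alpha}+(k^\beta)^{-\alpha}.
$$
Now use $L(n,m)\le\min\{a(n),L(0,m)\}$.

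For the lower bound, we may assume $m\ge1$. Lemma 1 with a constant path gives $\sum_{i\ge n}(a(i)-L(i,m))\le J(m)$. Keep the first $s$ terms, and let $c_0$ be the lower constant in (4). Then
$$
L(n,m)\ge c_0(n+s)^{-\alpha}-J(m)/s.
$$
Choose $s=\lceil C(1+n+J(m)^\beta)\rceil$ with $C\ge1$. The right side is at least $(c_02^{-\alpha}-C^{\alpha-1})s^{-\alpha}$, which gives the result for a large constant $C$. ∎

### A.7 Proof of Corollary 2

Put $\kappa=(1-\alpha)/\alpha$ and $T_j=\min\{m\ge1:f(m)\le2^{-j}\}$ for $j\ge0$. We have $1+f(m)^{-\kappa}\asymp1+\sum_{j:T_j\le m}2^{j\kappa}$ and $\sum_{m\ge T}m^{-2}\asymp1/T$. Thus (5) is equivalent to
$$
\sum_j2^{j\kappa}/T_j<\infty.\tag{13}
$$

**Necessity.** Rescale $f$ so that $L(m,m)\le f(m)$. The pair $(Z,W)$ is a source of value at most $h+v$. Theorem 1(a), applied to this source with the schedule $(0,m)$, gives
$$
\sum_n\sup_{m\ge1}\frac{(a(n)-f(m))_+}m<\infty.
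$$
For large $j$, the number of integers $n$ with $2^{1-j}\le c_0(n+1)^{-\alpha}<2^{2-j}$ has order $2^{j/\alpha}$. Each contributes at least $2^{-j}/T_j$. These ranges are disjoint, so (13) holds.

**Sufficiency.** By (13), we can choose $j_0$ with $\sum_{j\ge j_0}1/T_j\le1$. For each $j\ge j_0$, let a synthetic example be, with probability $1/T_j$, a fresh batch of $\lceil2^{j/\alpha}\rceil$ draws from $P_\theta$. Otherwise let it be blank. A batch of index $j$ carries $O(2^{j\kappa})$ nats by (4), so $v<\infty$.

For $m\ge T_{j_0}$, let $j_*$ be the last index with $T_{j_*}\le m$. Then $f(m)>2^{-j_*-1}$. For $j_0\le j\le j_*$, the probability that $m$ examples contain no batch of index at least $j$ is at most
$$
\exp\Big(-m\sum_{i=j}^{j_*}\frac1{T_i}\Big)\le e^{-(j_*-j+1)}.
$$
A batch of index $j$ brings the loss down to $O(2^{-j})$, and with no batch the loss is $h=O(2^{-j_0})$. The batch indices are independent of $\theta$, so
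$$
L(0,m)\lesssim2^{-j_*}+\sum_{j=j_0}^{j_*}2^{-j}e^{-(j_*-j+1)}\lesssim2^{-j_*}\lesssim f(m).\qquad∎
$$
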